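\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{D_{\text{KL}}}
\newcommand{\T}{\text{TRKL}}
\newcommand{\RKL}{\text{RKL}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{Trimmed RKL: invariant Bayes estimation that is consistent for Neyman-Scott under every prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Reverse Kullback-Leibler (RKL) estimator was proposed as an invariant Bayes
estimator that is consistent for Neyman-Scott under every prior. It does not
have this property, and we prove that no method which sees the data and the
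prior only through the posterior can have it. We then obtain the property by
letting the loss depend on the observation. The resulting estimator, trimmed
RKL, is invariant and is not told which parameter is of interest. It is
consistent at every parameter value, at an explicit rate that is uniform over
all non-degenerate priors. Under every proper one, its excess Bayes risk is
smaller than any power of the sample size. The trade-off between these two
guarantees is optimal, including the constant. A second form of trimming covers
a general class of compact incidental parameter problems, where it is
consistent under every non-degenerate prior whenever any consistent estimator
exists.
\end{abstract}

\begin{keyword}
Neyman-Scott \sep consistent estimation \sep Kullback-Leibler \sep Bayes estimation \sep invariance \sep prior robustness
\end{keyword}
\end{frontmatter}

\section{Introduction}

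In the best-known example of Neyman and Scott \cite{NS}, a common variance must
be estimated from many small normal samples, each with its own unknown mean.
A consistent estimate is easy to write down. It is harder to obtain one from a
general method that estimates all parameters jointly and is invariant to their
representation, as Dowe et al.\ \cite{DBOW} demanded. Minimum Message Length
achieves this under one prior \cite{DW}, but fails under another \cite{BrandMML}.

Brand \cite{Brand} therefore asked for an invariant method that is consistent
under \emph{every} prior. He proposed RKL, the Bayes estimator for the reverse
Kullback-Leibler loss, and Theorem~1 of \cite{Brand} asserts its consistency
under every valid, non-degenerate prior.

That theorem is false as stated. Its proof infers concentration of the
posterior from the existence of a consistent estimator. This inference is valid
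at almost every parameter under a proper prior \cite{Doob,RBGK}, but not at
every parameter. Failures of the Neyman-Scott posterior are in fact known. The
Jeffreys prior is a classical case (see \cite{Ghosh}). In the work closest to
ours, Finocchio and Schmidt-Hieber \cite{FSH} prove posterior inconsistency for
all proper priors that make the means i.i.d.\ and independent of the variance.
They recover consistency, for bounded means, under a specially chosen
hierarchical prior. These results leave open whether a better estimator could
work under whatever prior it is given.

We settle this question. Theorem~\ref{T:neg} exhibits two conjugate priors such
that no function of the posterior is consistent under both. Thus no other
prior-free loss $L(\theta,\theta')$ can repair RKL. Theorem~\ref{T:main} shows
that a prior-free loss $L(\theta,\theta',x)$ can. We multiply the RKL loss by the
indicator that the observation $x$ is typical for $\theta$, in a sense defined
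from the likelihoods alone, and call the result trimmed RKL (TRKL). With $\nu$
residual degrees of freedom and trimming level $z$, TRKL has
\[
\text{relative error}\le(1+o(1))\,z\sqrt{2/\nu},\qquad
\text{excess Bayes risk}\le e^{-(1-o(1))z^2/2}.
\]
The first bound holds at every parameter, uniformly over priors. The second
holds uniformly over proper priors and concerns the joint estimate of all the
parameters, so consistency is not obtained by discarding the prior. No method
that satisfies the second bound can improve the constant of the first in the
worst case. Theorem~\ref{T:general} extends consistency under every prior
beyond the normal model.

Several of the ideas we use are older. Giving up a little Bayes risk for
frequentist protection goes back to Hodges and Lehmann \cite{HL} and to Efron
and Morris \cite{EM}. Our lower bound is a change-of-measure argument in the
spirit of \cite{Bickel,BL}. Jiang et al.\ \cite{JZLM} penalise the likelihood of
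parameters for which the data are atypical. For Neyman-Scott they first
eliminate the means, then use a chi-squared test for the variance, and support
consistency numerically. Our test does not single out the variance: the key
step is to show that two invariant statistics determine it implicitly.

\section{Definitions}

\subsection{Point estimation}

A problem consists of densities $f_\theta$, $\theta\in\Theta$, on an observation
space $X$, together with a prior $h$, which may be improper. The prior is
\emph{valid} if the marginal density of $x$ is finite, so that the posterior is
defined. It is \emph{non-degenerate} if it gives positive mass to every
non-empty open set. This includes the everywhere-positive densities of
\cite{Brand}. A \emph{method} assigns an estimator to each problem. It is
\emph{invariant} if its estimates are carried along by one-to-one changes of
representation of $\Theta$ and of $X$.

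Throughout,
\[
L(\theta,\theta')\defeq\KL(f_{\theta'}\|f_\theta)=\int_X f_{\theta'}\log\frac{f_{\theta'}}{f_\theta},
\]
and $\hat\theta_\RKL(x)$ is the $\theta'$ that minimises the posterior
expectation of $L(\theta,\theta')$. Under a proper prior, the \emph{regret} of
an estimator $\hat\theta$ is its excess Bayes risk,
\[
\E\,L(\theta,\hat\theta(x))-\inf_\delta\E\,L(\theta,\delta(x)),
\]
where $\E$ refers to the joint law of $(\theta,x)$. The infimum is finite in all
problems below. We write $P_\theta$ and $\E_\theta$ when $\theta$ is fixed.

\subsection{Consistency}

We consider sequences of problems indexed by $N$ that share a \emph{structural}
parameter. The remaining parameters are \emph{incidental}. As in \cite{Brand},
a joint estimator is called \emph{consistent} if, at every parameter value, its
structural component converges almost surely to the true one. Priors may change
arbitrarily with $N$ unless we say otherwise.

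\subsection{The Neyman-Scott problem}

\begin{defi}
In the \emph{Neyman-Scott problem}, $J\ge2$ is fixed and the observations
$x_{nj}\sim\mathcal N(\mu_n,\sigma^2)$, $n\le N$, $j\le J$, are independent. The
parameter is $(\sigma^2,\mu_1,\ldots,\mu_N)$, with $\sigma^2$ structural. We
write $m_n=J^{-1}\sum_jx_{nj}$.
\end{defi}

Our main theorem holds in a wider setting, which also contains unbalanced
layouts and regressions with many covariates.

\begin{defi}
Fix $\gamma\ge1$. In a \emph{linear problem}, $x\sim\mathcal N(\xi,\sigma^2I_d)$
and $\theta=(\sigma^2,\xi)$, where $\xi$ ranges over an $N$-dimensional subspace
$M\subset\setR^d$, and $\nu\defeq d-N$ satisfies $1/\gamma\le\nu/N\le\gamma$.
\end{defi}

Neyman-Scott is a linear problem with $d=NJ$ and $\nu=N(J-1)$. Let $\bar x$ be
the projection of $x$ on $M$, and put $S=|x-\bar x|^2$ and $\tau=1/\sigma^2$. We
discard the null set $S=0$. Under $P_\theta$,
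\[
W\defeq\tau S\sim\chi^2_\nu\quad\text{and}\quad V\defeq\tau|\bar x-\xi|^2\sim\chi^2_N
\]
are independent. With $\phi(t)\defeq t-1-\log t$, the loss is
\begin{equation}\label{E:loss}
L(\theta,\theta')=\frac d2\,\phi(\tau\sigma'^2)+\frac\tau2\,|\xi'-\xi|^2.
\end{equation}
The estimator $(S/\nu,\bar x)$ has constant finite risk, so regret is well
defined.

The next formula is known; see \cite[Lemma~3]{Brand} and, more generally,
\cite{CG}.

\begin{lemma}\label{L:form}
Let $\tau$, $\log\tau$ and $\tau|\xi|^2$ be integrable under a distribution $Q$
on $\Theta$. Define $\theta_Q$ by $1/\sigma_Q^2=\E_Q\tau$ and
$\xi_Q=\E_Q(\tau\xi)/\E_Q\tau$. Then for all $\theta'$,
\[
\E_QL(\theta,\theta')=\E_QL(\theta,\theta_Q)+L(\theta_Q,\theta').
\]
In particular, $\theta_Q$ is the unique minimiser of the left-hand side.
\end{lemma}

\begin{proof}
Use \eqref{E:loss} with the identities
$\E_Q[\phi(\tau\sigma'^2)-\phi(\tau\sigma_Q^2)]=\phi(\sigma'^2/\sigma_Q^2)$ and
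$\E_Q[\tau(|\xi'-\xi|^2-|\xi_Q-\xi|^2)]=|\xi'-\xi_Q|^2\,\E_Q\tau$.
\end{proof}

The lemma applies to the posterior of any proper prior, because each of the
three functions becomes bounded in $\theta$ when multiplied by $f_\theta(x)$.

\section{Posterior-based estimators}

For $a=\pm1$, let $h_a$ be the Neyman-Scott prior under which $\tau$ is
exponential with mean $2$ and, given $\tau$, the $\mu_n$ are i.i.d.\
$\mathcal N(a,\sigma^2)$. It is proper and non-degenerate, and it is a single
prior on infinite sequences. Put $k=(J+1)/J$. Completing the square shows that
the posterior density of $(\tau,\mu)$ is proportional to
\begin{equation}\label{E:post}
\tau^{N(J+1)/2}\exp\Big(-\frac\tau2\big[T+(J+1)|\mu-c|^2\big]\Big),
\end{equation}
where
\[
c_n=\frac{Jm_n+a}{J+1},\qquad T=1+S+k\sum_{n=1}^N(c_n-a)^2.
\]
By Lemma~\ref{L:form}, $\hat\sigma^2_\RKL=T/(NJ+2)$. If all the true means equal
$a$, the strong law gives
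\[
\hat\sigma^2_\RKL\to\frac1J\Big(J-1+\frac1{J+1}\Big)\sigma^2=\frac J{J+1}\,\sigma^2.
\]
This contradicts \cite[Theorem~1]{Brand}.

The choice of loss is not the cause. Call a method \emph{posterior-based} if its
estimate, or the law of its estimate if it is randomised, is determined by the
family $\{f_\theta\}$ and the posterior. Examples are the posterior mean and
mode, and the Bayes estimator of any loss $L(\theta,\theta')$ that does not
depend on the prior.

\begin{thm}\label{T:neg}
No posterior-based method is consistent for Neyman-Scott under both $h_1$ and
$h_{-1}$, even in probability. An invariant posterior-based method is consistent
under neither.
\end{thm}

\begin{proof}
Choose variances $\sigma_1^2\ne\sigma_{-1}^2$ and a number
$\omega^2>\max_a\sigma_a^2/J$. Define $\beta$ by
$4k\beta=(J-1)(\sigma_1^2-\sigma_{-1}^2)$. In \emph{scenario $a$}, the method is
given the prior $h_a$, the true variance is $\sigma_a^2$, and the true means are
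drawn independently from
\[
\mathcal N\Big(\frac{(J+1)\beta-a}{J},\ \omega^2-\frac{\sigma_a^2}{J}\Big).
\]
In both scenarios the $c_n$ are i.i.d.\ $\mathcal N(\beta,\omega^2/k^2)$ and
independent of $S=\sigma_a^2W$.

Write $T=1+k(|c|^2+N)+Y$, where $Y=S-2ak\sum_nc_n$. By the choice of $\beta$, $Y$
has mean $\nu(\sigma_1^2+\sigma_{-1}^2)/2$ in both scenarios. Subtracting this
mean and dividing by $\sqrt{2\nu}$ gives
\[
Y^*=\sigma_a^2\,\frac{W-\nu}{\sqrt{2\nu}}-aH,\qquad
H\defeq\frac{2k}{\sqrt{2\nu}}\sum_n(c_n-\beta)\sim\mathcal N\Big(0,\frac{2\omega^2}{J-1}\Big).
\]
By \eqref{E:post}, the posterior is the same function of $(c,Y^*)$ in the two
scenarios.

By Stirling's formula, the density of $(W-\nu)/\sqrt{2\nu}$ converges locally
uniformly to the standard normal density. Hence there is a $\delta>0$ such that,
for large $N$ and whenever $|H|\le1$, the conditional density of $Y^*$ given $c$
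is at least $\delta$ on $[0,1]$ in both scenarios. The two laws of $(c,Y^*)$
therefore share a component of mass $\delta P(|H|\le1)$. The two error
probabilities of any test between the scenarios based on the posterior sum to
at least this positive constant.

If the method were consistent under both priors, dominated convergence over the
means would give $\hat\sigma^2\to\sigma_a^2$ in probability in scenario $a$.
This would provide a test with vanishing errors, a contradiction.

Finally, $(x,\mu)\mapsto(-x,-\mu)$ preserves the likelihoods and exchanges the
priors. An invariant method that is consistent under one is therefore
consistent under both.
\end{proof}

\section{The TRKL estimator}

By Theorem~\ref{T:neg}, a solution must use something besides the posterior. We
use a goodness-of-fit test.

\begin{defi}[Trimmed RKL]
A \emph{trimming rule} assigns to each observation $x$ and level $z$ a set
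$\Theta_z(x)\subseteq\Theta$, depending only on the likelihoods. We say that $x$
is \emph{typical} for $\theta$ if $\theta\in\Theta_z(x)$. The \emph{TRKL
estimator} is the Bayes estimator
\[
\hat\theta_\T(x)\defeq\argmin_{\theta'\in\Theta}\
\E\big(L(\theta,\theta')\,\mathbf 1\{\theta\in\Theta_z(x)\}\,\big|\,x\big).
\]
If $\Theta_z(x)$ has posterior probability zero, we use $\hat\theta_\RKL(x)$.
\end{defi}

The minimisation is over all of $\Theta$, so the estimate need not belong to
$\Theta_z(x)$. Until Section~\ref{S:general} we use the following rule.

\begin{defi}[Divergence rule]
Let $\hat f_x$ be the maximum likelihood fit to $x$, and let
\[
\Delta(\theta,x)\defeq\big(\KL(\hat f_x\|f_\theta),\ \KL(f_\theta\|\hat f_x)\big)\in\setR^2.
\]
Then $x$ is typical for $\theta$ if, for all $\alpha\in\setR^2$,
\begin{equation}\label{E:typ}
\big|\alpha\cdot\big(\Delta(\theta,x)-\E_\theta\Delta(\theta,\cdot)\big)\big|
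\le z\sqrt{\operatorname{Var}_\theta\big(\alpha\cdot\Delta(\theta,\cdot)\big)}.
\end{equation}
In problems where the fit or these moments are undefined, nothing is trimmed.
\end{defi}

Condition \eqref{E:typ} says that $\Delta$ lies within Mahalanobis distance $z$
of its mean. It rejects a parameter that is implausibly close to the maximum
likelihood fit, as well as one that is implausibly far from it.

The cost of any trimming rule is controlled as follows.

\begin{lemma}\label{L:regret}
Under a proper prior, the regret of TRKL is at most
\[
\sup_\theta\E_\theta\big(L(\theta,\hat\theta_\T)\,\mathbf 1\{\theta\notin\Theta_z(x)\}\big).
\]
\end{lemma}

\begin{proof}
Write $I=\mathbf 1\{\theta\in\Theta_z(x)\}$. For any estimator $\delta$, the
definition of TRKL and $L\ge0$ give
$\E[L(\theta,\hat\theta_\T)I]\le\E[L(\theta,\delta)I]\le\E L(\theta,\delta)$.
The rest of the Bayes risk is $\E[L(\theta,\hat\theta_\T)(1-I)]$.
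\end{proof}

\section{Invariance and consistency}

\begin{lemma}
With the divergence rule, TRKL is invariant.
\end{lemma}

\begin{proof}
The fitted distribution and all Kullback-Leibler divergences are unaffected by
changes of representation of $\Theta$ or $X$. Hence so are $L$, $\Delta$ and
condition \eqref{E:typ}.
\end{proof}

In this section, $C$, $C_0$ and $c_0$ are positive constants that depend only on
$\gamma$. The value of $C$ may change from line to line.

\begin{thm}\label{T:main}
Consider Neyman-Scott, or any sequence of linear problems with a common
$\sigma^2$. Let $z=z_N$ satisfy $z^2/\log N\to\infty$ and $z^2/N\to0$.
\begin{enumerate}
\item[(a)] For all large $N$, simultaneously for all valid, non-degenerate
priors $h$ and all $x$, the TRKL estimate is unique and
\begin{equation}\label{E:sure}
\Big|\frac{S/\nu}{\hat\sigma^2_\T}-1\Big|\le z\sqrt{\frac2\nu}+\frac{Cz^2}N.
\end{equation}
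TRKL is consistent: at every parameter value, almost surely,
\[
\sup_h\Big|\frac{\hat\sigma^2_\T}{\sigma^2}-1\Big|\le(1+o(1))\,z\sqrt{\frac2\nu}.
\]
\item[(b)] Uniformly over proper, non-degenerate priors, the regret of TRKL is
at most $\exp(-(1-o(1))z^2/2)$.
\item[(c)] Let $t=t_N\sim z^2/2$. There are proper, non-degenerate priors $h_N$
such that any estimators with regret at most $e^{-t}$ under $h_N$ satisfy, for
every $\epsilon\in(0,1)$,
\[
\sup_\theta P_\theta\bigg(\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\ge(1-\epsilon)\,z\sqrt{\frac2\nu}\bigg)\to1.
\]
\end{enumerate}
\end{thm}

For example, $z=\log N$ gives error $O(N^{-1/2}\log N)$ and regret smaller than
every power of $1/N$. By comparison, under $h_1$ the prior-free estimator
$(S/\nu,m)$ has regret at least $\frac J2\E(\tau|m-c|^2)=N/(2J+2)$, by
Lemma~\ref{L:form}.

The main step is to identify the typical set. Put
\[
Z=Z(\theta,x)\defeq\Big(\frac{W-\nu}{\sqrt{2\nu}},\ \frac{V-N}{\sqrt{2N}}\Big).
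\]

\begin{lemma}\label{L:disc}
There are $c_0$ and $C_0$ such that, for $1\le z\le c_0\sqrt N$ and
$z_\pm=z\pm C_0z^2/\sqrt N$,
\[
\{\theta:|Z|\le z_-\}\subseteq\Theta_z(x)\subseteq\{\theta:|Z|\le z_+\}.
\]
\end{lemma}

\begin{proof}
We take $c_0$ small, which also forces $N$ to be large. Let
$w=(u,v)=(W/d,V/d)\in\Omega\defeq(0,\infty)\times[0,\infty)$. The maximum
likelihood estimate is $(S/d,\bar x)$, so \eqref{E:loss} gives
$\Delta=\frac d2F(w)$, where
\[
F(u,v)=\Big(\phi(u)+v,\ \phi(1/u)+\frac vu\Big).
\]
Under $P_\theta$, $w$ has mean $w_0=(u_0,v_0)=(\nu/d,N/d)$. This lies in a
compact subset $\Omega_0$ of the open quadrant that depends only on $\gamma$.
The covariance matrix $\Gamma$ of $w$ is diagonal, with diagonal entries between
$1/(CN)$ and $C/N$, and $Z=\Gamma^{-1/2}(w-w_0)$.

\emph{Step 1: $F$ can be inverted.} Its Jacobian is
\[
F'(w)=\begin{pmatrix}1-1/u&1\\(u-1-v)/u^2&1/u\end{pmatrix},\qquad\det F'(w)=\frac v{u^2}.
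\]
The level set $F_1=A$ is the arc $v=A-\phi(u)$ over the interval
$\{u:\phi(u)\le A\}$. Along this arc $\mathrm dF_2/\mathrm du=-v/u^2$, which is
negative except at the endpoints. So $F$ is injective on $\Omega$. We claim that,
for $w\in\Omega$ and $w_0\in\Omega_0$,
\begin{equation}\label{E:inv}
|F(w)-F(w_0)|\le1\quad\Longrightarrow\quad|w-w_0|\le C|F(w)-F(w_0)|.
\end{equation}
Otherwise there is a sequence of pairs satisfying the hypothesis, along which
$|F(w)-F(w_0)|/|w-w_0|\to0$. The sublevel sets of $F_1$ are compact, so we may
assume that both members of the pair converge. Their limits have the same image,
so they coincide at a point of $\Omega_0$. Near that point $F$ has a Lipschitz
inverse, a contradiction.

\emph{Step 2: $F$ is nearly linear.} The nonlinear terms in $F$ are $\log u$,
$1/u$ and $v/u$. Their first-order Taylor remainders at $w_0$ are, respectively,
\[
-\phi(u/u_0),\qquad\frac{(u-u_0)^2}{uu_0^2},\qquad
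\frac{(u-u_0)\big(v_0(u-u_0)-u_0(v-v_0)\big)}{uu_0^2}.
\]
Since $0\le\phi(s)\le(s-1)^2/s$, each has absolute value at most $C|w-w_0|^2/u$
on all of $\Omega$. The matrix $F'(w_0)$ and its inverse are bounded on
$\Omega_0$. Therefore
\begin{equation}\label{E:U}
U\defeq\Gamma^{-1/2}F'(w_0)^{-1}\big(F(w)-F(w_0)\big)=Z+R,\qquad|R|\le\frac{C|Z|^2}{u\sqrt N}.
\end{equation}
The chi-squared moments give $\E_\theta|Z|^8\le C$ and
$\E_\theta u^{-4}=d^4/\prod_{i=1}^4(\nu-2i)\le C$. By Cauchy-Schwarz,
$\E_\theta|R|^2\le C/N$. As $Z$ is centred with identity covariance, it follows
that $|\E_\theta U|\le C/\sqrt N$, and that for every unit vector $\alpha$ the
standard deviation of $\alpha\cdot U$ is within $C/\sqrt N$ of $1$.

Condition \eqref{E:typ} is unchanged when $\Delta$ is replaced by its invertible
affine image $U$. Since $z\ge1$, we obtain
\begin{equation}\label{E:sand}
|U|\le z-\frac{Cz}{\sqrt N}\ \Longrightarrow\ \theta\in\Theta_z(x)\ \Longrightarrow\ |U|\le z+\frac{Cz}{\sqrt N}.
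\end{equation}

\emph{Step 3: the inclusions.} Let $\theta\in\Theta_z(x)$. By \eqref{E:U} and
\eqref{E:sand}, $|F(w)-F(w_0)|\le Cz/\sqrt N\le1$. Then \eqref{E:inv} gives
$|w-w_0|\le Cz/\sqrt N$, so $|Z|\le Cz$ and $u\ge u_0/2$. Hence
$|R|\le Cz^2/\sqrt N$, and $|Z|\le|U|+|R|\le z_+$ if $C_0$ is large enough.

Conversely, $|Z|\le z$ also implies $u\ge u_0/2$ and $|R|\le Cz^2/\sqrt N$. If
$C_0$ is large enough, $|Z|\le z_-$ therefore implies the first condition in
\eqref{E:sand}.
\end{proof}

\begin{lemma}\label{L:tail}
If $r\to\infty$ and $r=o(\sqrt N)$, then
$P_\theta(|Z|>r)\le\exp(-(1-o(1))r^2/2)$.
\end{lemma}

\begin{proof}
The cumulant generating function of $(W-\nu)/\sqrt{2\nu}$ at $s$ is
$\frac\nu2\phi(1-s\sqrt{2/\nu})$, and similarly for $V$. So, for a unit vector
$\alpha$ and $0\le s\le r$, we have
$\log\E_\theta e^{s\alpha\cdot Z}\le s^2/2+Cs^3/\sqrt N$ when $N$ is large.
Fix $K\ge3$ equally spaced unit vectors. If $|Z|>r$, then
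$\alpha\cdot Z>r\cos(\pi/K)$ for one of them. Chernoff's bound gives
\[
P_\theta(|Z|>r)\le K\exp\big(-\tfrac12r^2\cos^2(\pi/K)+Cr^3/\sqrt N\big),
\]
and $K$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Take $N$ large enough that Lemma~\ref{L:disc} applies, that $z_->0$, and that
$|Z|\le z_+$ implies $W/\nu,\,V/N\in[\frac12,\frac32]$.

\emph{(a)} Fix $x$. The set $\{\theta:|Z|<z_-\}$ is open. It is non-empty,
because $Z=0$ when $\sigma^2=S/\nu$ and $|\xi-\bar x|^2=N\sigma^2$. So
$\Theta_z(x)$ has positive posterior probability. Let $Q$ be the posterior
conditioned on it. On $\Theta_z(x)$ we have
\begin{equation}\label{E:box}
|\tau S/\nu-1|\le z_+\sqrt{2/\nu}\le\tfrac12,\qquad|\xi-\bar x|^2=SV/W\le CS.
\end{equation}
Hence Lemma~\ref{L:form} applies, and $\hat\theta_\T=\theta_Q$. Now
$1/\sigma_Q^2$ is an average of values of $\tau$, and $\xi_Q$ is a weighted
average of values of $\xi$. By convexity, $\theta_Q$ satisfies the bounds in
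\eqref{E:box} as well. This proves \eqref{E:sure}.

By Lemma~\ref{L:tail} with $r=2\sqrt{\log N}$ and the Borel-Cantelli lemma, at
the true parameter
\[
|S/(\nu\sigma^2)-1|=O\big(\sqrt{\log N/N}\big)=o(z/\sqrt\nu)
\]
almost surely. Together with \eqref{E:sure}, this gives the second claim.

\emph{(b)} Let $\theta$ be arbitrary. Since $\hat\theta_\T$ satisfies the bounds
in \eqref{E:box}, we have
\[
\frac{2W}{3\nu}\le\tau\hat\sigma^2_\T\le\frac{2W}\nu,\qquad
\tau|\hat\xi_\T-\xi|^2\le CW+2V.
\]
As $\phi(s)\le s+1/s$, it follows that
$L(\theta,\hat\theta_\T)\le CN(u+1/u+v)$, where again $(u,v)=(W/d,V/d)$. For
each fixed $p>1$, the $p$-th moment of $u+1/u+v$ is bounded for large $N$.
By Lemmas~\ref{L:regret} and~\ref{L:disc} and H\"older's inequality, the regret
is at most
\[
C_p\,N\,P_\theta(|Z|>z_-)^{1-1/p},
\]
with $C_p$ depending only on $p$ and $\gamma$. This bound involves neither
$\theta$ nor the prior. Apply Lemma~\ref{L:tail}, noting that $z_-\sim z$, that
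$\log N=o(z^2)$, and that $p$ is arbitrary.

\emph{(c)} Let $\tau$ have the gamma distribution with shape and rate $q$, and
given $\tau$ let $\xi\sim\mathcal N(0,\sigma^2I_M)$, where $I_M$ is the identity
on $M$. Let $P_0$ be the law of $x$ given $\tau=1$. As $q\to\infty$ with $N$
fixed, $\E\phi(\tau)\to0$, and the marginal law of $x$ tends to $P_0$ in total
variation. Define $h_N$ by choosing $q$ so large that both this distance and
$\frac d2\E\phi(\tau)$ are at most $e^{-t}$.

Suppose $(\hat\sigma^2,\hat\xi)$ has regret at most $e^{-t}$. Comparing it with
$(1,\hat\xi)$ in \eqref{E:loss} gives
$\frac d2\E\phi(\tau\hat\sigma^2)\le2e^{-t}$. We have $d\phi(s)\ge1/C$ whenever
$|s-1|\ge1/(4\sqrt N)$. By Markov's inequality, both $\tau$ and
$\tau\hat\sigma^2$ are therefore within $1/(4\sqrt N)$ of $1$, except with
probability $Ce^{-t}$. Hence the event $B=\{|\hat\sigma^2-1|>1/\sqrt N\}$ has
$P_0(B)\le Ce^{-t}$.

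Put $\eta=(2-\epsilon)\sqrt{t/\nu}$. Let $P_1$ be the law of $x$ when
$\sigma^2=1-\eta$ and $\xi\sim\mathcal N(0,(1+\eta)I_M)$. Under both $P_0$ and
$P_1$, $\bar x\sim\mathcal N(0,2I_M)$ independently of $x-\bar x$. Thus
\[
\ell\defeq\log\frac{\mathrm dP_1}{\mathrm dP_0}=-\frac\nu2\log(1-\eta)-\frac\eta2\cdot\frac S{1-\eta}.
\]
Under $P_1$, $\ell$ has mean $\frac\nu2\phi(1-\eta)\sim(1-\epsilon/2)^2t$ and
variance $\nu\eta^2/2\le2t$. By Chebyshev's inequality,
\[
P_1(B)\le P_1\big(\ell>(1-\epsilon/2)t\big)+e^{(1-\epsilon/2)t}P_0(B)\to0.
\]
Since $P_1$ is a mixture over $\xi$, some $\theta=(1-\eta,\xi)$ has
$P_\theta(B)\le P_1(B)$. Outside $B$, for large $N$,
\[
\frac{\hat\sigma^2}{1-\eta}-1\ge\eta-\frac1{\sqrt N}\ge(1-\epsilon)\,z\sqrt{\frac2\nu},
\]
because $\eta\sim(1-\epsilon/2)z\sqrt{2/\nu}$ and $z\to\infty$.
\end{proof}

The proof of \eqref{E:sure} also works for a constant $z\ge1$. This gives an
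error of order $N^{-1/2}$ in probability, uniformly over priors and parameters,
though without the guarantee (b).

Theorem~\ref{T:main} also shows that trimming has almost no effect when the
prior is correct. In particular, it recovers the part of
\cite[Theorem~1]{Brand} that Doob's theorem \cite{Doob} leads one to expect.

\begin{cor}
Fix a proper prior on $(\sigma^2,\mu_1,\mu_2,\ldots)$ with non-degenerate
finite-dimensional marginals. At prior-almost every parameter,
$L(\hat\theta_\RKL,\hat\theta_\T)\to0$ and $\hat\sigma^2_\RKL\to\sigma^2$ almost
surely.
\end{cor}

\begin{proof}
By Lemma~\ref{L:form}, $\E L(\hat\theta_\RKL,\hat\theta_\T)$ equals the regret of
TRKL, which by (b) is summable over $N$. This gives the first limit. The second
follows from \eqref{E:loss} and (a).
\end{proof}

\section{General consistency of TRKL}\label{S:general}

Outside the normal model, two divergences need not determine the structural
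parameter. When $x=(x_1,\ldots,x_N)$ consists of independent units in a common
space, a richer test is available. Like Yatracos's minimum distance estimator
\cite{Yatracos}, it is built from likelihood ratios.

\begin{defi}[Sequence rule]
Let $\mathcal G$ be the set of functions $q/(q+q')$, where $q$ and $q'$ are
finite mixtures of the single-unit densities that occur in the problem. Put
\[
K(\theta,x)\defeq\sup_{g\in\mathcal G}\Big|\frac1N\sum_{n=1}^N\big(g(x_n)-\E_\theta g(x_n)\big)\Big|.
\]
Then $x$ is typical for $\theta$ if
$K(\theta,x)\le\E_\theta K(\theta,\cdot)+z/\sqrt N$.
\end{defi}

This rule, too, does not name the structural parameter. It is invariant to the
representation of $\Theta$ and of the common space of the units. Unlike the
divergence rule, it uses the division of $x$ into units.

\begin{defi}
A \emph{compact log-linear problem} has independent units
$x_n\sim p_{\psi,\lambda_n}$, with
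\[
p_{\psi,\lambda}(y)=b_\psi(y)\exp\big(\lambda\cdot T_\psi(y)-A(\psi,\lambda)\big).
\]
The structural parameter $\psi$ lies in a compact metric space $\Psi$, and each
$\lambda_n$ lies in a compact convex subset $\Lambda$ of a Euclidean space. For
each $y$, $p_{\psi,\lambda}(y)$ is positive and continuous in $(\psi,\lambda)$.
The divergence $\KL(p_{\psi',\lambda'}\|p_{\psi,\lambda})$ is finite and jointly
continuous.
\end{defi}

With compact parameter ranges, examples include the Rasch model, gamma samples
with a common shape, multivariate normal samples with a common covariance
matrix, and normal samples with a common mean and unit-specific precisions. The
statistic $T_\psi$ may depend on $\psi$, as it does in the last example.

For a probability measure $G$ on $\Lambda$, write
$q_{\psi,G}=\int p_{\psi,\lambda}\,G(\mathrm d\lambda)$. Condition (ii) below is
an identifiability condition of the kind used by Kiefer and Wolfowitz \cite{KW}
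for i.i.d.\ incidental parameters. The new content is that it suffices for an
estimator that is nearly Bayes optimal under an arbitrary prior.

\begin{thm}\label{T:general}
In a compact log-linear problem, use the sequence rule with
$z^2/\log N\to\infty$ and $z^2/N\to0$. The regret of TRKL is $O(Ne^{-2z^2})$,
uniformly over proper priors, and the following are equivalent.
\begin{enumerate}
\item[(i)] Some estimator of $\psi$ is consistent.
\item[(ii)] $q_{\psi,G}=q_{\psi',G'}$ almost everywhere implies $\psi=\psi'$.
\item[(iii)] At every parameter value, almost surely, $\hat\psi_\T\to\psi$
uniformly over all valid, non-degenerate priors and all choices of minimiser.
\end{enumerate}
\end{thm}

\begin{proof}
McDiarmid's inequality \cite{McD} states that a function of $N$ independent
variables, which changes by at most $1/N$ when one of them is altered, exceeds
its mean by $s>0$ or more with probability at most $e^{-2Ns^2}$. Thus
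\begin{equation}\label{E:mcd}
P_\theta\big(K(\theta,x)\ge\E_\theta K(\theta,\cdot)+z/\sqrt N\big)\le e^{-2z^2}.
\end{equation}
By compactness $\sup L=O(N)$, so Lemma~\ref{L:regret} gives the regret bound.

Clearly (iii) implies (i). If $q_{\psi,G}=q_{\psi',G'}$, then drawing the
$\lambda_n$ independently from $G$ under $\psi$, or from $G'$ under $\psi'$,
produces the same law for the data. A consistent estimator then converges to
both $\psi$ and $\psi'$, so (i) implies (ii). We now assume (ii) and prove (iii).
Let $\theta^*=(\psi^*,\lambda_1^*,\lambda_2^*,\ldots)$ be the true parameter.

\emph{Step 1: $\sup_\theta\E_\theta K(\theta,\cdot)\to0$.} Enlarge $\mathcal G$
by allowing arbitrary mixing measures on $\Psi\times\Lambda$. It is then indexed
by pairs of probability measures, which form a compact metric space under weak
convergence. For each $y$, $g(y)\in[0,1]$ is continuous in the index, so the
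suprema involved are measurable. Let $\omega_\delta(y)$ be its modulus of
continuity. Then $\omega_\delta(y)\downarrow0$ as $\delta\downarrow0$.

By Scheff\'e's lemma, $(\psi,\lambda)\mapsto p_{\psi,\lambda}$ is continuous in
$L^1$. So $\int\omega_\delta\,p_{\psi,\lambda}$ is continuous in
$(\psi,\lambda)$, and by Dini's theorem it decreases to zero uniformly.
Approximating $\mathcal G$ by a $\delta$-net of indices, of size $n_\delta$,
gives
\[
\E_\theta K(\theta,\cdot)\le\frac{n_\delta}{\sqrt N}+2\sup_{\psi,\lambda}\int\omega_\delta\,p_{\psi,\lambda}.
\]
Let $N\to\infty$ and then $\delta\to0$.

\emph{Step 2: the typical set has positive mass.} By \eqref{E:mcd} and
Borel-Cantelli, almost surely $\theta^*$ satisfies the typicality inequality
strictly for all large $N$. We work on this event, which does not involve the
prior. Both sides of the inequality are continuous in $\theta$, by the $L^1$
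continuity just noted. So $\Theta_z(x)$ contains a non-empty open set, and has
positive posterior probability. Let $Q$ be the posterior conditioned on it.

\emph{Step 3: typical parameters have nearly the right $\psi$.} Let
$\theta\in\Theta_z(x)$. Put $q=N^{-1}\sum_np_{\psi,\lambda_n}$, and define $q^*$
likewise from $\theta^*$. With $g=q/(q+q^*)$, Cauchy-Schwarz gives
\[
\frac14\|q-q^*\|_1^2\le\frac12\int\frac{(q-q^*)^2}{q+q^*}=\int g\,(q-q^*)\le K(\theta,x)+K(\theta^*,x).
\]
By Step~1, the right-hand side tends to zero uniformly over $\Theta_z(x)$. The
map $(\psi,G)\mapsto q_{\psi,G}$ is $L^1$-continuous on a compact space, again by
Scheff\'e's lemma. By (ii), $\|q_{\psi,G}-q_{\psi^*,G'}\|_1$ is therefore bounded
away from zero when $\operatorname{dist}(\psi,\psi^*)\ge\epsilon$. Hence
$\sup_{\theta\in\Theta_z(x)}\operatorname{dist}(\psi,\psi^*)\to0$.

\emph{Step 4: minimising the loss preserves this.} Put
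$\bar\lambda_n=\E_Q\lambda_n\in\Lambda$. Log-linearity implies that
\[
\lambda\mapsto\KL(p_{\psi',\lambda'}\|p_{\psi^*,\lambda})-A(\psi^*,\lambda)
\]
is affine. By Step~3 and uniform continuity of the divergence, we therefore
have, uniformly in $\theta'$ and in the prior,
\begin{align*}
\frac1N\E_QL(\theta,\theta')
&=\frac1N\sum_n\E_Q\KL(p_{\psi',\lambda_n'}\|p_{\psi^*,\lambda_n})+o(1)\\
&=\frac1N\sum_n\KL(p_{\psi',\lambda_n'}\|p_{\psi^*,\bar\lambda_n})+\kappa_Q+o(1),
\end{align*}
where $\kappa_Q=N^{-1}\sum_n[\E_QA(\psi^*,\lambda_n)-A(\psi^*,\bar\lambda_n)]$
does not depend on $\theta'$. The last average of divergences vanishes at
$\theta'=(\psi^*,\bar\lambda_1,\ldots,\bar\lambda_N)$. By (ii) and compactness,
it exceeds a positive constant whenever
$\operatorname{dist}(\psi',\psi^*)\ge\epsilon$. Minimisers exist by continuity,
and for large $N$ they all have $\operatorname{dist}(\psi',\psi^*)<\epsilon$.
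\end{proof}

Step~4 is where the direction of the divergence matters. The reverse loss
averages log-densities, as noted in \cite{CG,Brand}, and this operation stays
within the family $\{p_{\psi^*,\lambda}\}_{\lambda\in\Lambda}$. The RKL loss thus
turns a distribution concentrated near the right $\psi$ into a joint estimate
with nearly the right $\psi$. Trimming supplies such a distribution when the
posterior does not.

\section{Conclusions and future research}

Consistency for Neyman-Scott under every prior is impossible for methods based
on the posterior alone, including RKL. It is achieved by TRKL, an invariant
Bayes estimator whose loss depends on the observation but not on the prior. The
price in Bayes risk is exponentially small in $z^2$, and no method has an
asymptotically smaller worst-case error at that price.

Theorem~\ref{T:main} allows arbitrary means and has full invariance, but is
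specific to normal linear models. Theorem~\ref{T:general} covers many more
models, but assumes compactness and uses the division of the data into units. We
do not know whether its compactness assumption can be removed, or which
non-normal problems admit a fully invariant trimming rule.

\end{document}
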